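# ON THE EXACT RATES OF PENALIZED ESTIMATES AND THEIR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider least squares with the penalty $\lambda\int|\theta^{(s)}|^r$, $1\le r<\infty$, in univariate regression with equally spaced design and Gaussian errors. The regression function lies in a ball of the Sobolev space $W^{m,p}$, where $m\le s$. For $k<m$ and $1\le q<\infty$, we find the order of the maximal $L_q$ risk of the $k$th derivative, for all $\lambda$ between a multiple of $n^{-sr}$ and a small constant. The best attainable rate depends on the penalty only through the index $a=(2-r)/(sr)$. It is the minimax rate if and only if $q(1+ak)\le p(1+am)$, which for $s=m$ and $k=0$ reads $qr\le 2p$. Otherwise an explicit power of $n$ is lost, even when an oracle chooses $\lambda$. In the supremum norm, with $k<m-1/p$, each of these penalties can be tuned to attain the minimax rate. All the bounds come from one deterministic pointwise inequality.

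*Key words and phrases:* Derivative estimation, locally adaptive regression spline, minimax rate, penalization, spatial adaptation, total variation.

## 1. Introduction

Three integrability exponents appear when a function is estimated by penalization. The exponent $p$ measures the smoothness of the function, $q$ measures the error, and $r$ defines the penalty. Nemirovskii, Polyak and Tsybakov (1985) proved that linear estimates are suboptimal when $p<q=2$, which rules out $r=2$. Shen (1998) showed that the optimal rate is recovered by taking $r=p$. Through an interpolation inequality of Gabushin (1967), he also derived a rate for the derivatives of a penalized density estimate in $L_q$. This rate is in general slower than the minimax rate, and the argument does not reveal whether the loss is due to the proof, the tuning or the penalty. We therefore ask: for given smoothness and a given loss, which penalties can attain the minimax rate, and what do the others attain?

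The answer is classical for $r=2$, where the estimate is linear and has an equivalent kernel (Silverman (1984), Eggermont and LaRiccia (2006)). For other $r$, most of the theory concerns squared error; see van de Geer (1990), Mammen and van de Geer (1997), Shen (1998) and Tibshirani (2014). Miller and Hohage (2021, 2022) obtained sharp results for penalties on basis coefficients, and upper bounds for oversmoothing Besov and total variation penalties. Their spaces interpolate between the norm of the data and that of the penalty. Pointwise results are available for first order total variation, where the solution is explicit (Davies and Kovac (2001), Zhang and Chatterjee (2023)). Local perturbation arguments for least squares estimates appear in Schmidt-Hieber and Zamolodtchikov (2022) and in the preprint arXiv:2612.09358. Estimates that are minimax up to logarithms for every $q$ use multiresolution constraints, wavelet thresholds or local bandwidth selection (Nemirovskii (1985), Donoho et al. (1995), Lepski, Mammen and Spokoiny (1997), del Álamo, Li and Munk (2021)). We know of no earlier determination of the rate of a nonlinear derivative penalty for general $(k,p,q)$.

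We show that the penalized estimate behaves locally like a kernel estimate whose bandwidth at a feature of height $H$ is proportional to $H^{-a}$, with $a=(2-r)/(sr)$. Linear methods have $a=0$. Ideal spatial adaptation, which uses the bandwidth $1/(nH^2)$, corresponds to $a=2$. The penalties considered here have $a\le 1/m$. A pointwise inequality makes this description precise and gives matching upper and lower bounds on the risk.

The model is
$$Y_i=\theta_0(x_i)+e_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
with independent $N(0,1)$ errors. Fix integers $0\le k<m\le s$ and exponents $1\le p,q\le\infty$ and $1\le r<\infty$. The parameter space is $\Theta=\{\theta\in W^{m,p}[0,1]:\|\theta^{(m)}\|_p\le1\}$. The estimate $\hat\theta_\lambda$ is any minimizer of
$$n^{-1}\sum_{i=1}^n(Y_i-\theta(x_i))^2+\lambda J(\theta),\qquad J(\theta)=\int_0^1|\theta^{(s)}|^r. \tag{1.1}$$
When $r=1$, $\theta^{(s-1)}$ is right continuous, $\theta^{(s)}$ is a signed measure on $(0,1]$, and $J(\theta)$ is its total variation. When $s=r=1$ we take, as usual, the minimizer that is constant between design points. We write $\hat\theta_\infty$ for the least squares polynomial of degree less than $s$. Put
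$$R(\lambda)=\sup_{\theta_0\in\Theta}E\|\hat\theta_\lambda^{(k)}-\theta_0^{(k)}\|_q,\qquad \mu=m-\frac1p,\qquad \tau=\mu-k+\frac1q .$$
Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $k,m,s,p,q,r$.

We compare with the following known facts, valid for $\tau>0$ (Stone (1982), Nemirovskii (1985, 2000), Donoho et al. (1995), del Álamo, Li and Munk (2021)). Up to a power of $\log n$, the minimax risk is $n^{-\gamma^*}$, where
$$\gamma^*=\min\Big(\frac{m-k}{2m+1},\ \frac{\tau}{2\mu+1}\Big). \tag{1.2}$$
It is always at least $cn^{-(m-k)/(2m+1)}$, and for $q=\infty$ it is of order $(\log n/n)^{\gamma^*}$.

Section 2 gives three examples. Section 3 states the pointwise inequality and the risk at a given $\lambda$. Section 4 treats the choice of $\lambda$ and of the penalty. The examples are derived in Section 5, and Section 6 contains the proofs.

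## 2. Examples

We call $\gamma$ the *best exponent* of a penalty if the maximal risk, minimized over all data-dependent choices of $\lambda\in(0,\infty]$, is of order $n^{-\gamma}$.

**Example 1. The penalty that matches the parameter space**

Let $s=m$, $r=p$ and $q<\infty$.

**Proposition 1.** *If $(m-k)/2+k/p\ge m/q$ and $\lambda\asymp n^{-2m/(2m+1)}$, then*
$$R(\lambda)\asymp n^{-\frac{m}{2m+1}\cdot\frac{m-k-1/p+1/q}{m-1/p+1/2}}. \tag{2.1}$$
*If the inequality is strict, the best exponent is larger than that in* (2.1) *and smaller than $\gamma^*$. The minimax rate is attainable if and only if $(m-k)/2+k/p\le m/q$.*

The condition and the rate in (2.1) are those that Shen (1998, Example 1, Case 3) obtained as an upper bound for densities. In regression, then, the interpolation argument loses nothing. Part of the gap to the minimax rate comes from the tuning and the rest from the penalty. For $k=0$ the matched penalty is optimal only when $q\le2$, whatever the value of $p$. When $2<q\le p$, the ordinary smoothing spline does strictly better.

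**Example 2. Total variation penalties**

Let $r=p=1$ and $k=0$. The estimates are the locally adaptive regression splines of Mammen and van de Geer (1997).

**Proposition 2.** *The best exponent is $m/(2m+1)$ when $q\le1+m/s$. When $1+m/s<q<\infty$, it is*
$$\frac{m-1+1/q}{2m-1+(2-1/s)/q}<\gamma^*.$$
*When $q=\infty$ and $m\ge2$, the minimax rate $(\log n/n)^{(m-1)/(2m-1)}$ is attainable.*

For $m=s=1$ and $2<q<\infty$, total variation denoising has the best exponent $1/(q+1)$. This lies strictly between the exponent $1/(q+2)$ of smoothing splines and the minimax exponent $\min(1/3,1/q)$. When $s>m$, the minimax rate is missed even in $L_2$.

**Example 3. Squared error with an unmatched exponent**

Let $s=m$, $k=0$ and $q=2$.

**Proposition 3.** *The rate $n^{-m/(2m+1)}$ is attainable if and only if $r\le p$. For $r>p$, the best exponent is*
$$\frac{m-1/p+1/2}{2(m-1/p+1)-(2-r)/(2mr)} .$$

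The case $r=2$ gives the familiar rate of linear estimates. The proposition shows that linearity is not the cause of the loss, since every $r>p$ incurs one.

## 3. Convergence Properties

### 3.1. A pointwise inequality

A bump of height $H$ and width $\ell$ contributes comparably to the two terms of (1.1) when $\lambda=H^{2-r}\ell^{sr}$. Equivalently,
$$\ell=\ell(H)=bH^{-a},\qquad\text{where}\quad a=\frac{2-r}{sr}\in\Big(-\frac1s,\frac1s\Big],\quad b=\lambda^{1/(sr)}. \tag{3.1}$$
We call $(H,\ell)$ a *scale* for $\lambda$ if (3.1) holds and $4s/n\le\ell\le1$.

Dyadic intervals are the subintervals $(i2^{-j},(i+1)2^{-j}]$ of $(0,1]$. Those with length in $(\ell/2,\ell]$ partition $(0,1]$ and are called *$\ell$-cells*. If $I$ contains $n_I$ design points and $y\in\mathbb R^n$, define
$$[y]_I=\max_{I'}\ n_I^{-3/4}\,n_{I'}^{-1/4}\Big|\sum_{x_i\in I'}y_i\Big|,$$
where $I'$ ranges over the subintervals of $I$ that contain a design point. Note that $[y]_I\le\max_{x_i\in I}|y_i|$. For a given point $x$, let $d_I$ be the distance from $x$ to $I$.

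**Theorem 1.** *Let $(H,\ell)$ be a scale for $\lambda$, let $x\in(0,1]$, and let $P$ be a polynomial of degree less than $s$. Fix $N\ge1$ with $1+aN>0$, and put*
$$Z=1+\max_I\frac{[Y-P]_I}{H}\Big(\frac{\ell}{|I|+d_I}\Big)^N,$$
*where the maximum is over dyadic intervals with $|I|>\ell/2$. Then for every data vector $Y$, every $\lambda'\in[\lambda,2\lambda]$ and $0\le j<s$,*
$$|\hat\theta_{\lambda'}^{(j)}(x)-P^{(j)}(x)|\le CZ^CH\ell^{-j},\qquad \int_{I(x)}|\hat\theta_{\lambda'}^{(s)}|^r\le CZ^C\ell\,(H\ell^{-s})^r .$$
*Here $I(x)$ is the $\ell$-cell containing $x$, and $C$ depends only on $s$, $r$ and $N$.*

In words, if local averages of the data near $x$ are within $H$ of a polynomial at the resolution $\ell(H)$, then so is the estimate. The next assumption bounds both the noise and the approximation error by $H$.

**Assumption A.** $nH^2\ell\ge1$, and for some constant $c_1$,
$$[\theta_0-P]_I\le c_1H\big((|I|+d_I)/\ell\big)^N\quad\text{for all dyadic } I \text{ with } |I|>\ell/2.$$

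The second condition holds with $c_1=3^N$ if
$$|\theta_0(y)-P(y)|\le H(1+|y-x|/\ell)^N\quad\text{for all } y. \tag{3.2}$$

**Corollary 1.** *Under Assumption* A, *$EZ^t$ is bounded, for each $t>0$, by a constant depending only on $t$, $N$ and $c_1$.*

### 3.2. The risk at a given penalization coefficient

The curve (3.1) meets each of the curves $H=\ell^m$, $H=\ell^\mu$ and $H=(n\ell)^{-1/2}$ once. These describe the largest wave of period $\ell$ in $\Theta$, the largest single bump of width $\ell$ in $\Theta$, and the noise. Denote the three intersections by $(H_i,h_i)$, so that
$$h_1=b^{1/(1+am)},\qquad h_2=b^{1/(1+a\mu)},\qquad h_3=n^{-1}(nb)^{2/(2-a)} .$$

**Theorem 2.** *Let $q<\infty$. There are constants $C_0$ and $c_0$ such that, whenever $C_0/n\le b\le c_0$,*
$$R(\lambda)\asymp h_1^{m-k}+h_2^{\tau}+n^{-1/2}h_3^{-k-1/2}. \tag{3.3}$$

For $r=2$ the three bandwidths coincide, and (3.3) is the usual decomposition into bias and standard deviation. For $r\ne2$, each term has its own bandwidth.

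**Theorem 3.** *Let $q=\infty$ and $k<\mu$. If $b=(\log n/n)^{(1+a\mu)/(2\mu+1)}$, then for large $n$,*
$$R(\lambda)\le C(\log n/n)^{(\mu-k)/(2\mu+1)} .$$

This is the minimax rate, including the power of the logarithm.

## 4. The Choice of the Penalty

For $q<\infty$, define
$$\nu=\frac{1+ak}{1+am},\qquad D=2\mu+1+\frac{2-a}{q(1+ak)},\qquad \gamma(a)=\min\Big(\frac{m-k}{2m+1},\frac{\tau}{D}\Big).$$

**Theorem 4.** *Let $q<\infty$.*

(i) *If $q\nu\le p$ and $b\asymp n^{-(1+am)/(2m+1)}$, then $R(\lambda)\asymp n^{-(m-k)/(2m+1)}$.*

(ii) *If $q\nu>p$ and $b\asymp n^{-(1+a\mu)/D}$, then $R(\lambda)\asymp n^{-\tau/D}$.*

(iii) *If $q\nu>p$, then for each $\alpha>0$ there is $c_\alpha>0$ with the following property. For every large $n$ there is $\theta_0\in\Theta$ such that, with probability at least $1-\alpha$,*
$$\inf_{0<\lambda\le\infty}\|\hat\theta_\lambda^{(k)}-\theta_0^{(k)}\|_q\ge c_\alpha n^{-\tau/D}.$$

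**Corollary 2.** *For $q<\infty$, the best exponent is $\gamma(a)$, and it is attained by a nonrandom $\lambda$. The minimax rate is attainable if*
$$q(1+ak)\le p(1+am), \tag{4.1}$$
*and $\gamma(a)<\gamma^*$ otherwise. For $s=m$ and $k=0$, condition* (4.1) *is $qr\le2p$.*

Part (iii) also covers the norm penalty $\lambda J^{1/r}$ used by Shen (1998). A minimizer $\hat\theta$ for that penalty either equals $\hat\theta_\infty$ or satisfies the first order condition for (1.1) with coefficient $\lambda J(\hat\theta)^{1/r-1}/r$.

The function $\gamma(a)$ is nondecreasing, and formally $\gamma(2)=\gamma^*$. Among penalties with $s\ge m$, the largest index is $a=1/m$, reached at $s=m$ and $r=1$. Hence the total variation of $\theta^{(m-1)}$ is a best penalty in this family for all $k$, $p$ and finite $q$. Matching $r$ to $p$ never gives a better rate.

## 5. Applications

**Example 1.** Here $1+am=2/p$ and $\nu=((m-k)p+2k)/(2m)$. Thus $q\nu\ge p$ is the condition $(m-k)/2+k/p\ge m/q$. With $\lambda\asymp n^{-2m/(2m+1)}$ we have $h_1\asymp h_3\asymp n^{-1/(2m+1)}$ and $h_2=\lambda^{1/(2\mu+1)}$. By (6.6) below, the middle term of (3.3) dominates, which gives (2.1). The exponent in (2.1) and the exponent $\tau/D$ are, respectively,
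$$\frac{\tau}{2\mu+1}\cdot\frac{2m}{2m+1}\qquad\text{and}\qquad\frac{\tau}{2\mu+1}\cdot\frac{2m}{2m+p/(q\nu)} .$$
Corollary 2 gives the remaining assertions.

**Example 2.** Here $a=1/s$, $\nu=s/(s+m)$ and $D=2m-1+(2-1/s)/q$. Apply Corollary 2 and Theorem 3.

**Example 3.** Here $\nu=r/2$ and $D=2\mu+2-a/2$. Apply Corollary 2.

## 6. Appendix

Write $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$ and $\|f\|_I^2=n_I^{-1}\sum_{x_i\in I}f(x_i)^2$. Let $V_I(f)$ be the variation of $f$ on $I$. Suprema over $\lambda$ and over minimizers are always bounded by measurable functions of the data, and their expectations are outer expectations.

**Lemma 1.** *Let $I$ be an $\ell$-cell with $\ell\ge4s/n$, and let $J(f)<\infty$. For $0\le j<s$ and $y\in\mathbb R^n$,*
$$\ell^j\sup_I|f^{(j)}|+V_I(f)\le C\|f\|_I+C\ell^s\Big(\ell^{-1}\int_I|f^{(s)}|^r\Big)^{1/r}, \tag{6.1}$$
$$n_I^{-1}\Big|\sum_{x_i\in I}y_if(x_i)\Big|\le4[y]_I\,\|f\|_I^{1/4}\big(\|f\|_I+V_I(f)\big)^{3/4}. \tag{6.2}$$

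**Proof.** By Taylor's formula and Hölder's inequality, it suffices to prove (6.1) for polynomials of degree less than $s$. Since $n_I\ge2s$, we can divide the design points of $I$ into $2s-1$ consecutive groups of comparable size. Each odd-numbered group contains a point where $|f|\le C\|f\|_I$. These $s$ points are at least $c\ell$ apart, and Lagrange interpolation gives (6.1).

For (6.2), assume $\|f\|_I>0$ and put $\rho=\|f\|_I/(\|f\|_I+V_I(f))$. Divide the points into consecutive blocks with sizes between $\rho n_I$ and $4\rho n_I$, or into singletons if $\rho n_I\le1$. The block averages of $y$ are at most $[y]_I\rho^{-3/4}$ in absolute value. After these averages are subtracted, each block sum vanishes and the partial sums within a block are at most $3[y]_In_I\rho^{1/4}$ in absolute value. Summation by parts bounds the left side of (6.2) by $[y]_I(\rho^{-3/4}\|f\|_I+3\rho^{1/4}V_I(f))$, which proves the claim. ∎

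Inequality (6.2) is a local version of the modulus bounds used by van de Geer (1990). The next lemma is a weighted energy inequality of Caccioppoli type, a standard device for elliptic equations; see Bernis (1989) for equations of higher order.

Given $(H,\ell)$, $x$ and $P$ as in Theorem 1, put $u=\hat\theta_{\lambda'}-P$. For each $\ell$-cell $I$, define
$$A_I=\frac{\|u\|_I}{H},\quad B_I=\frac{\ell^s}{H}\Big(\ell^{-1}\int_I|u^{(s)}|^r\Big)^{1/r},\quad \mathcal E_I=A_I^2+B_I^r,\quad G_I=\frac{[Y-P]_I}{H}.$$

**Lemma 2.** *There are $\varepsilon_0>0$ and $C$, depending only on $s$ and $r$, such that for $0\le\varepsilon\le\varepsilon_0$ and $\lambda'\in[\lambda,2\lambda]$,*
$$\sum_I\eta_I\mathcal E_I\le C\sum_I\eta_I\big(\varepsilon A_I^r+G_I+G_I^8\big),\qquad \eta_I=e^{-\varepsilon d_I/\ell}. \tag{6.3}$$
*For $\varepsilon=0$, this holds for all $\lambda'\in[\lambda,\infty]$.*

**Proof.** Let $\eta(y)=\exp\{-\varepsilon(1+(y-x)^2/\ell^2)^{1/2}\}$ with $\varepsilon\le1$. Then $\eta\asymp\eta_I$ on $I$, and $|\eta^{(j)}|\le C\varepsilon\ell^{-j}\eta$ for $1\le j\le s$. By Leibniz's rule,
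$$(\hat\theta_{\lambda'}-t\eta u)^{(s)}=(1-t\eta)u^{(s)}-tQ,\qquad Q=\sum_{j=1}^s\binom sj\eta^{(j)}u^{(s-j)} .$$
Compare (1.1) at $\hat\theta_{\lambda'}$ and at $\hat\theta_{\lambda'}-t\eta u$, and let $t\downarrow0$. This gives
$$2\langle u,\eta u\rangle_n+r\lambda'\int\eta|u^{(s)}|^r\le2\langle Y-P,\eta u\rangle_n+r\lambda'\int|u^{(s)}|^{r-1}|Q| . \tag{6.4}$$
For $r=1$ the last integral means $\int|Q|\,dy$, and the comparison uses the triangle inequality.

By (6.1), $\ell^s\sup_I|Q|\le C\varepsilon\eta_IH(A_I+B_I)$ and $V_I(\eta u)\le C\eta_IH(A_I+B_I)$. Divide (6.4) by $H^2\ell$, and use $\lambda=H^{2-r}\ell^{sr}$, $n_I\asymp n\ell$ and (6.2). We obtain
$$\sum_I\eta_I\mathcal E_I\le C\sum_I\eta_I\Big\{G_IA_I^{1/4}(A_I+B_I)^{3/4}+\varepsilon B_I^{r-1}(A_I+B_I)\Big\}.$$
Since $r\ge1$,
$$A_I^{1/4}(A_I+B_I)^{3/4}\le\mathcal E_I^{1/2}+\mathcal E_I^{1/8+3/(4r)}\le2(1+\mathcal E_I^{7/8}).$$
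By Young's inequality, the first term in braces, multiplied by $C$, is at most $\mathcal E_I/4+C'(G_I+G_I^8)$. The second term is at most $\varepsilon(2B_I^r+A_I^r)$. This proves (6.3) for small $\varepsilon$.

If $\varepsilon=0$, then $Q=0$ and the upper bound on $\lambda'$ is not used. For $\lambda'=\infty$ we have $B_I=0$ and $\langle u,u\rangle_n=\langle Y-P,u\rangle_n$, which replaces (6.4). ∎

**Proof of Theorem 1.** By (6.1), it suffices to show that $\mathcal E_{I(x)}\le CZ^C$. For the $\ell$-cells we have $G_I\le Z(1+d_I/\ell)^N$.

If $r\le2$, then $A_I^r\le1+\mathcal E_I$. With a small fixed $\varepsilon>0$, (6.3) gives $\mathcal E_{I(x)}\le CZ^8$.

Now let $r>2$ and $\beta=-1/a$, so that $\beta>N$. It is enough to prove
$$|u(y)|\le CZ^CH(1+|y-x|/\ell)^\beta\quad\text{for all } y, \tag{6.5}$$
because this bound can then be inserted for $A_I$ on the right side of (6.3).

Put $L_j=2^j\ell$ and $U_j=2^{j\beta}H$, and let $j_1$ be the last $j$ with $L_j\le1$. Each $(U_j,L_j)$ with $0\le j\le j_1$ is a scale for $\lambda$. At that scale,
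$$G_I\le z_j(1+d_I/L_j)^N,\qquad z_j=2^{-j(\beta-N)}Z .$$
Let $\varepsilon\le\min(\varepsilon_0,1/2)$ and $z\le1$ be positive constants to be chosen. Let $j_0$ be the first $j\ge0$ with $z_j\le z$. Then $U_{j_0}\le CZ^CH$.

At level $j_1$ there are at most two cells. Lemma 2 with weights equal to one gives $\mathcal E_I\le C(z_{j_1}+z_{j_1}^8)$ on each of them. If $j_0>j_1$, then (6.1) yields $\sup|u|\le CZ^CU_{j_0}$, and (6.5) follows.

Suppose that $j_0\le j_1$. We prove by downward induction that, for $j_0\le j\le j_1$,
$$|u(y)|\le U_j\quad\text{whenever } |y-x|\le L_j/\varepsilon. \tag{$S_j$}$$
If $z$ is small, the bound just obtained gives $(S_{j_1})$, which covers all of $(0,1]$. Assume $(S_i)$ for $j<i\le j_1$. Using for each $y$ the smallest such $i$ that applies, we get
$$|u(y)|\le2^\beta U_j(1+\varepsilon|y-x|/L_j)^\beta .$$
At level $j$, therefore, $\sum_I\eta_IA_I^{2r-2}\le C/\varepsilon$, with $C$ independent of $\varepsilon$. In (6.3), use
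$$C\varepsilon A_I^r\le\tfrac12A_I^2+\tfrac12C^2\varepsilon^2A_I^{2r-2}.$$
This gives $\sum_I\eta_I\mathcal E_I\le C\varepsilon+C(\varepsilon)z$. Cells within $L_j/\varepsilon$ of $x$ have $\eta_I\ge e^{-1}$. Choosing first $\varepsilon$ and then $z$ small, we obtain $(S_j)$ from (6.1). Together, the statements $(S_j)$ and the bound on $U_{j_0}$ imply (6.5). ∎

**Proof of Corollary 1.** Let $X_I=n_I^{1/2}[e]_I$. This variable is stochastically smaller than the Hölder seminorm of order $1/4$ of a Brownian motion on $[0,1]$. By Fernique's theorem, $E\exp(cX_I^2)\le2$ for an absolute constant $c$. Since $n_I\ge n\ell/4$, we have $[e]_I/H\le2X_I(nH^2\ell)^{-1/2}\le2X_I$. Hence, for $t\ge2$,
$$EZ^t\le C+C\sum_{|I|>\ell/2}\Big(\frac{\ell}{|I|+d_I}\Big)^{Nt}\le C' . \qquad ∎$$

**Proof of the upper bound in Theorem 2.** Along the curve (3.1), the quantities $H\ell^{-m}$, $H\ell^{-\mu}$, $H\ell^{-k}$ and $H^2\ell$ are constant multiples of positive powers of $H$. We parametrize the curve by $T=H\ell^{-m}$ and put $T_i=H_ih_i^{-m}$. Then $T_1=1$, $T_2=h_2^{-1/p}\ge1$, and
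$$H\ell^{-k}=h_1^{m-k}T^\nu,\qquad h_2^\tau=h_1^{m-k}T_2^\nu h_2^{1/q}=h_1^{m-k}h_2^{1/q-\nu/p}. \tag{6.6}$$
Also $H_1\le H_2\le1$ and $H_3\le1$. For $0<\delta\le1$,
$$n\ell(H)\ge C_0^{2/3}\ \text{ if } H_3\le H\le1,\qquad \ell(H)\le c_0^{1/2}/\delta\ \text{ if } \delta H_1\le H\le1. \tag{6.7}$$
Indeed, by monotonicity $\ell(H)$ lies between $h_3$ and $b$ in the first case, and between $\delta^{-a}h_1$ and $b$ in the second. Put $T_*=\max(1,T_3)$ and $T^*=\max(T_2,T_3)$. By (6.7), every $T\in[T_*,T^*]$ gives a scale with $nH^2\ell\ge1$.

Let $M$ be the uncentered Hardy–Littlewood maximal function of $\theta_0^{(m)}$; for a similar use of it, see Nemirovskii (2000). Let $P$ be the Taylor polynomial of $\theta_0$ at $x$ of degree $m-1$. Then
$$|\theta_0(y)-P(y)|\le|y-x|^{m-1}\Big|\int_x^y|\theta_0^{(m)}|\Big|\le\min\big(M(x)|y-x|^m,\ |y-x|^\mu\big). \tag{6.8}$$
Thus (3.2) holds with $N=m$ if $T\ge M(x)$ or $T\ge T_2$. Take $T(x)=\max\{T_*,\min(M(x),T_2)\}$. Theorem 1, Corollary 1 and (6.6) give
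$$E|\hat\theta_\lambda^{(k)}(x)-\theta_0^{(k)}(x)|^q\le Ch_1^{(m-k)q}\,T(x)^{q\nu}. \tag{6.9}$$

On integrating (6.9), the contribution of $T_*$ gives the first and third terms of (3.3). If $p=\infty$, then $M\le1$ and we are done. Otherwise, the maximal inequality gives $|\{M>t\}|\le2t^{-p}$, and $\|M\|_p\le C$ when $p>1$. Hence $\int M^{q\nu}\le C$ if $q\nu<p$ or $q\nu=p>1$. If $q\nu>p$, then
$$\int\min(M,T_2)^{q\nu}\le CT_2^{q\nu-p}=CT_2^{q\nu}h_2,$$
which by (6.6) gives the second term of (3.3).

There remains the case $q\nu=p=1$, where $M$ need not be integrable. Here $\nu\le1$, so $a\ge0$. We may assume that $\theta_0^{(m)}\not\equiv0$. Let $L_j$ be the width corresponding to $T=2^jT_*$, and put
$$\sigma_j=2^jT_*L_j,\qquad F_j(x)=\int_0^1(1+|y-x|/L_j)^{-2}|\theta_0^{(m)}(y)|\,dy .$$
Then $L_j$ and $F_j$ are nonincreasing in $j$, and $\sigma_{j+1}\ge\sqrt2\,\sigma_j$. Let $j(x)$ be the first $j\ge0$ with $F_j(x)\le\sigma_j$. By the first inequality of (6.8), condition (3.2) holds at $T=2^{j(x)}T_*$ with $N=m+1$. So (6.9) holds with
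$$T(x)=\min(2^{j(x)}T_*,T^*)\le T_*+\sum_{j\ge0}2^jT_*1\{F_j(x)>\sigma_j\}.$$
Let $\omega(v)=\min(v,1/v)^{1/4}$ and $t=1+|x-y|/L_j$. Since $t^{-2}\le F_j(x)/F_j(y)\le t^2$,
$$\frac{\sigma_j}{F_j(x)}1\{F_j(x)>\sigma_j\}\le t^{1/2}\,\omega\Big(\frac{\sigma_j}{F_j(y)}\Big).$$
Multiplying by $L_j^{-1}t^{-2}|\theta_0^{(m)}(y)|$ and integrating over $x$ and $y$ gives
$$2^jT_*|\{F_j>\sigma_j\}|\le4\int\omega\big(\sigma_j/F_j(y)\big)|\theta_0^{(m)}(y)|\,dy .$$
The ratio $\sigma_j/F_j(y)$ grows by a factor of at least $\sqrt2$ at each step, so $\sum_j\omega(\sigma_j/F_j(y))\le C$. Therefore $\int T(x)\,dx\le T_*+C$, as required. ∎

**Proof of Theorem 3.** Take $\ell=(\log n/n)^{1/(2\mu+1)}$ and $H=\ell^\mu$. For large $n$ this is a scale for $\lambda$, and $nH^2\ell=\log n$. By (6.8), condition (3.2) holds with $N=m$ at every $x$. As in the proof of Corollary 1,
$$Z\le C\big(1+\max_IX_I/\sqrt{\log n}\big)$$
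for all $x$ simultaneously. The maximum is over at most $n$ intervals, so every moment of the right side is bounded. Apply Theorem 1. ∎

The lower bounds need two more lemmas. The first shows that features narrower than $\ell(H)$ are erased, and the second that noise at the scale $h_3$ is fitted. Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, with $|\phi|\le1$. Define $\kappa\in(1,4]$ by $\kappa^{sr(1-a/2)}=2$.

**Lemma 3.** *Let $K\ge1$, and let $(H,\ell)$ be a scale for $\lambda$ with $nH^2\ell\ge1$ and $4K^2/n\le\ell\le1/4$. Put $w=\ell/K^2$. Let either $\theta_0(x)=KH\phi(x/w)$ and $S=(0,w]$, or $\theta_0(x)=KH\sin(2\pi x/w)$ and $S=(0,1]$. Then, with probability at least $1-C/K$,*
$$\inf_{\lambda\le\lambda'\le\infty}\|\hat\theta_{\lambda'}^{(k)}-\theta_0^{(k)}\|_q\ge cKH\ell^{-k}|S|^{1/q}.$$

**Proof.** In both cases, the sum of $\theta_0$ over $n'$ consecutive design points is at most $KH\min(n',nw)$ in absolute value. Hence, for $|I|>\ell/2$,
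$$[\theta_0]_I\le CKH(w/|I|)^{3/4}\le CH(\ell/|I|)^{3/4}.$$
Put $L_j=\kappa^j\ell$ and $U_j=\kappa^{-j/2}H$. As long as $L_j\le1$, the pair $(U_j,L_j)$ is a scale for $2^j\lambda$. Assumption A holds there with $P=0$, $N=1$ and $c_1$ independent of $K$ and $j$. By Theorem 1 and Corollary 1,
$$E\sup_{2^j\lambda\le\lambda'\le2^{j+1}\lambda}|\hat\theta_{\lambda'}^{(k)}(x)|\le CU_jL_j^{-k}.$$
At the last level there are at most four cells. There, Lemma 2 with $\varepsilon=0$ and (6.1) extend this bound to the supremum over $2^j\lambda\le\lambda'\le\infty$. Summing over $j$ gives
$$E\sup_{\lambda'\ge\lambda}|\hat\theta_{\lambda'}^{(k)}(x)|\le CH\ell^{-k}\quad\text{for every } x.$$
The average of $|\theta_0^{(k)}|$ over $S$ is at least $2cKH\ell^{-k}$. By Markov's inequality, outside an event of probability $C/K$, the average of $|\hat\theta_{\lambda'}^{(k)}|$ over $S$ is at most $cKH\ell^{-k}$ for all $\lambda'\ge\lambda$. Hölder's inequality completes the proof. ∎

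**Lemma 4.** *Let $K\ge1$, and let $(H,\ell)$ be a scale for $\lambda$ with $nH^2\ell=1$. Suppose that $\theta_0$ vanishes on $(1/4,1]$ and $|\theta_0|\le\min(1,H\ell^{-m})$. Then, with probability at least $1-C/K-CK^4\ell$,*
$$\int_{1/2}^1|\hat\theta_{\lambda'}^{(k)}|\ge K^{-C}H\ell^{-k}\quad\text{for all }\lambda'\in[\lambda,2\lambda].$$
*If $n\ell\le16s$, the range may be enlarged to $\lambda'\in(0,2\lambda]$.*

**Proof.** We may assume that $K$ is large and $w=K^4\ell$ is small. For $x>1/2$ we have $|\theta_0(y)|\le4^mH(|y-x|/\ell)^m$, so Assumption A holds with $P=0$ and $N=m$. Theorem 1, Corollary 1 and Markov's inequality show that, outside an event of probability $C/K$,
$$\int_{(1/2,1]}|\hat\theta_{\lambda'}^{(s)}|^r\le K(H\ell^{-s})^r \tag{6.10}$$
for all $\lambda'\in[\lambda,2\lambda]$.

If $n\ell\le16s$, then $H\ell^{-s}\asymp n^s$. The data are interpolated by a sum $f$ of disjoint bumps of width $1/n$, with $EJ(f)\le Cn^{sr}$. Since $J(\hat\theta_{\lambda'})\le J(f)$, the bound (6.10) then holds for all $\lambda'>0$ outside an event of probability $C/K$.

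Let $\nabla g(x)=g(x)-g(x-1/n)$. Choose translates $\chi_j$ of $\phi(\cdot/w)$, of order $1/w$ in number, so that they and the functions $\psi_j=(nw)^k\nabla^k\chi_j$ are supported in disjoint subintervals of $(1/2,3/4)$, one for each $j$. Each $\psi_j$ is an average of shifts, by at most $k/n$, of a translate of $\phi^{(k)}(\cdot/w)$. As $nw$ is large, the variables $\langle e,\psi_j\rangle_n$ are independent Gaussians with standard deviations of order $(w/n)^{1/2}$.

Let $\psi=\sum_j\operatorname{sign}(\langle e,\psi_j\rangle_n)\psi_j$. Then $|\psi|\le C$ and $|\psi^{(s)}|\le Cw^{-s}$. By Chebyshev's inequality, outside an event of probability $Cw$,
$$\langle Y,\psi\rangle_n=\langle e,\psi\rangle_n\ge c(nw)^{-1/2}=cK^{-2}H .$$
Perturbing $\hat\theta_{\lambda'}$ in the direction $\psi$ and using (6.10), we find
$$2\langle Y-\hat\theta_{\lambda'},\psi\rangle_n\le r\lambda'\int|\hat\theta_{\lambda'}^{(s)}|^{r-1}|\psi^{(s)}|\le CKH(\ell/w)^s\le CK^{-3}H .$$
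Since $K$ is large, it follows that
$$\langle\hat\theta_{\lambda'},\psi\rangle_n\ge cK^{-2}H/2 . \tag{6.11}$$

Write $f=\hat\theta_{\lambda'}$. If $k\ge1$, the $k$th forward difference of $f$ at $x_i$ is at most $n^{1-k}\int_{x_i}^{x_{i+k}}|f^{(k)}|$ in absolute value. Summation by parts gives $|\langle f,\psi\rangle_n|\le Cw^k\int_{1/2}^1|f^{(k)}|$, and (6.11) proves the lemma. The same bound holds for $k=0$ when $s=r=1$, because $f$ is then constant between design points.

Finally, let $k=0$ and $s>1/r$. Taylor's formula on the intervals $[x_i,x_i+\varepsilon/n]$, with $0<\varepsilon\le1$, gives
$$|\langle f,\psi\rangle_n|\le C\varepsilon^{-1}\int_{1/2}^1|f|+C\varepsilon^{s-1/r}n^{-s}\Big(\int_{(1/2,1]}|f^{(s)}|^r\Big)^{1/r}.$$
By (6.10), the last term is at most $C\varepsilon^{s-1/r}KH$. Take $\varepsilon^{s-1/r}=K^{-4}$ and use (6.11). ∎

**Proof of the lower bound in Theorem 2.** The three terms of (3.3) are
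$$R_1=H_1h_1^{-k},\qquad R_2=H_2h_2^{-k+1/q},\qquad R_3=H_3h_3^{-k}.$$
Fix $K$ so that $C/K\le1/4$ in Lemmas 3 and 4. In Lemma 3, the wave satisfies $\|\theta_0^{(m)}\|_p\le CK^{1+2m}H\ell^{-m}$, and the bump satisfies $\|\theta_0^{(m)}\|_p\le CK^{1+2m}H\ell^{-\mu}$. So there is a constant $\delta=\delta(K)\le1/K$ such that the wave with $H=\delta H_1$ and the bump with $H=\delta H_2$ belong to $\Theta$. By (6.7), we can then choose $C_0$ and $c_0$ so that, in each use below, the conditions on $\ell$ hold and the exceptional probability is at most $1/2$.

If $H_3\le\delta H_1$, Lemma 3 for the wave gives $R(\lambda)\ge cR_1\ge cR_3$. If $H_3>\delta H_1$, Lemma 4 with $\theta_0=0$ gives $R(\lambda)\ge cR_3\ge c'R_1$. If $H_3\le\delta H_2$, Lemma 3 for the bump gives $R(\lambda)\ge cR_2$. If $H_3>\delta H_2$, then $R_2\le CR_3$. In every case, $R(\lambda)\ge c(R_1+R_2+R_3)$. ∎

**Proof of Theorem 4.** In (i) and (ii), $b\to0$ and $nb\to\infty$, so Theorem 2 applies. In (i), $h_1\asymp h_3\asymp n^{-1/(2m+1)}$, and $R_2\le R_1$ by (6.6).

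For (ii), let $\lambda_*$ correspond to $b=n^{-(1+a\mu)/D}$. Then
$$h_2=n^{-1/D},\qquad H_2=h_2^{\mu},\qquad H_3=h_2^{\mu+1/(q(1+ak))}.$$
Since $H\ell^{-k}$ is proportional to $H^{1+ak}$, we get $R_3=R_2=n^{-\tau/D}$. By (6.6), $R_1\le R_2$. This proves (ii). It also shows that $H_1\le H_3$ and $H_3/H_2\to0$. Hence $T_3\ge1$, and $h_3\le\max(h_1,b)\to0$.

For (iii), choose $K$ with $C/K\le\alpha/2$ in Lemma 3. Let $\theta_0\in\Theta$ be the bump with $H=\delta(K)H_2$. For large $n$, Lemma 3 gives the required bound for all $\lambda\ge\lambda_*$, with probability at least $1-\alpha/2$.

For $\lambda\le\lambda_*$, apply Lemma 4 to the coefficients $2^{-j}\lambda_*$ with
$$(H,\ell)=(\kappa^{j/2}H_3,\ \kappa^{-j}h_3),\qquad K_j=K_0(j+1)^2,$$
for all $j\ge0$ such that $\ell\ge4s/n$. Its hypotheses hold because $\theta_0$ vanishes on $(1/4,1]$, $|\theta_0|\le1$ and $H\ell^{-m}\ge T_3\ge1$. The last level has $n\ell\le16s$, so all of $(0,\lambda_*]$ is covered. The exceptional probabilities sum to at most $C/K_0+CK_0^4h_3$, which is less than $\alpha/2$ if first $K_0$ and then $n$ is large. Outside these events, the loss is at least
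$$\min_{j\ge0}K_j^{-C}\kappa^{j/2}R_3\ge c_\alpha n^{-\tau/D}. \qquad ∎$$

**Proof of Corollary 2.** A direct calculation gives
$$(2m+1)\tau-(m-k)D=(2k+1)\Big(\frac1{q\nu}-\frac1p\Big).$$
If $q\nu\le p$, then $\gamma(a)=(m-k)/(2m+1)$, and Theorem 4(i) matches the minimax lower bound quoted after (1.2). If $q\nu>p$, then $\gamma(a)=\tau/D$, and this is the best exponent by parts (ii) and (iii). It is smaller than both terms in (1.2), by the displayed identity and because $D>2\mu+1$. For $s=m$ and $k=0$, we have $\nu=r/2$. ∎
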